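# Near-Zero-Sum Games beyond Monotonicity: A Sharp Threshold for Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Stich and Chatterjee showed that monotone games close to zero-sum admit accelerated algorithms. We determine exactly how accurately near-zero-sum games can be solved without monotonicity. Consider smooth two-player games in which each payoff is concave in its owner's action and the sum of the payoffs varies by at most $\omega$. For every $\varepsilon>\omega$, an $\varepsilon$-Nash equilibrium can be found with a dimension-free number of gradient queries, polynomial in $1/(\varepsilon-\omega)$. This remains true after adding any smooth jointly convex coupling that can be queried separately. For every fixed $\eta>0$, reaching $\varepsilon=(1-\eta)\omega$ requires $2^{\Omega(d)}$ queries in dimension $d$ and is PPAD-hard. The lower bound holds for randomized algorithms, with constant smoothness and diameter, even when one payoff is a known bilinear function. For the sum of the two regrets, the sharp threshold is $2\omega$. When each payoff is also convex in the opponent's action, as in matrix games with transaction fees, we bring this sum arbitrarily close to $\omega/2$.

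## 1 Optimization Problem

We study the Nash equilibrium problem on $Z=X\times Y\subset\mathbb R^d$, with $\mathbf z=(\mathbf x,\mathbf y)$ and payoffs

$$u_1(\mathbf z)=-g(\mathbf z)+p_1(\mathbf z),\qquad u_2(\mathbf z)=-g(\mathbf z)+p_2(\mathbf z).$$

Player 1 controls $\mathbf x$, Player 2 controls $\mathbf y$, and both maximize. We assume:

1. $Z$ is compact and convex, with diameter at most $D$;
2. $g,p_1,p_2$ have $L$-Lipschitz gradients, and $g$ is jointly convex;
3. $p_1$ is concave in $\mathbf x$, and $p_2$ is concave in $\mathbf y$;
4. $S\equiv p_1+p_2$ takes values in $[0,\omega]$.

Only the length of the interval in Assumption 4 matters. A *query* returns the values and gradients of $g,p_1,p_2$ at one point. Projections onto $Z$ are free. The players' regrets are

$$r_1(\mathbf z)=\max_{\mathbf x'\in X}u_1(\mathbf x',\mathbf y)-u_1(\mathbf z),\qquad r_2(\mathbf z)=\max_{\mathbf y'\in Y}u_2(\mathbf x,\mathbf y')-u_2(\mathbf z),$$

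and $r_1+r_2$ is the *Nash gap*.

**Goal:** Find an $\varepsilon$-Nash equilibrium, that is, a point with $\max\{r_1,r_2\}\le\varepsilon$.

**Special cases:**

- If $\omega=0$, then $h=p_2=-p_1$ is convex-concave. This is the monotone model of [LSC], with strong convexity not required.
- If $g=0$, we obtain all smooth two-player concave games [Ros65], graded by the range $\omega$ of their total payoff.

## 2 Prior Results

**Monotone games ($\omega=0$).** Extragradient needs $\mathcal O(LD^2/\varepsilon)$ queries [Nem04]. When $h$ is $\mu$-strongly convex and $\nu$-strongly concave and $g$ is $\delta$-smooth, Luo, Stich and Chatterjee [LSC] obtain

$$\widetilde{\mathcal O}\left(\frac{L}{\sqrt{\mu\nu}}+\frac{L}{\min\{\mu,\nu\}}\min\left\{1,\sqrt{\frac{\delta}{\mu+\nu}}\right\}\right).$$

Their applications have nonconvex couplings. They handle these by assuming that the coupling is small relative to $\mu$ and $\nu$, so that the game stays monotone.

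**General games.** Nash equilibrium is PPAD-complete for bimatrix games [CDT09] and concave games [PVZ23]. Recent work shows PPAD-hardness of stationary points even for zero-sum quadratic objectives, once concavity in a player's own action is dropped [BCCH26, APSY26]. Exponential query lower bounds for fixed points originate in [HPV89], and hold at constant Euclidean accuracy by [Rub16].

**Between the two.** Rescaling a hard game suggests hardness at accuracy $c\omega$ for a small unspecified constant $c$. The standard no-regret argument reaches any accuracy above $2\omega$ (Remark 1). We know of no earlier result that locates the transition.

**Question:** EXACTLY WHERE DOES THE TRACTABILITY OF NEAR-ZERO-SUM GAMES END?

Under Assumptions 1–4, it ends at $\varepsilon=\omega$.

| Accuracy | Queries | Reference |
|---|---|---|
| $\varepsilon=2\omega+\xi$ | $\mathcal O(1+LD^2/\xi)$ | extragradient |
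| $\varepsilon=\omega+\xi$ | $\mathcal O\big((1+LD^2/\xi)^{5/2}\big)$ | Theorem 1 |
| $\varepsilon=(1-\eta)\omega$ | $2^{\Omega_\eta(d)}$, already with $LD^2/\omega=\mathcal O_\eta(1)$ | Theorem 2 |

**Origins of the techniques.** Our potential function extends that of [LSC]. Proposition 2 is a two-function minimax statement of the kind due to Fan [Fan64]. Searching for a point that satisfies all cuts is also the approach of [AFSZ25] to Minty variational inequalities.

Lemma 1 is a smooth variant of the path embeddings of [HPV89, Rub16], and is related to the fixed-point-free maps of [LS85]. The main new step is Lemma 2, which amplifies a tiny hardness gap to the optimal one. It uses many copies of a hard problem and geometrically decreasing weights. Both devices also appear, for other purposes, in [BCCH26].

## 3 Motivating Applications

**Zero-sum games with a nonlinear fee.**

- Let $u_2=h$ and $u_1=-h+S$, where $h$ is convex-concave. The term $S\in[0,\omega]$ is a rebate or, up to a constant, a fee. Assume that $u_1$ is concave in $\mathbf x$.
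- Ignoring $S$ and solving $h$ gives $r_1\le\omega$ and $r_2=0$.
- **Our result:** ignoring the fee is optimal in the worst case. Lowering $r_1$ to $0.99\,\omega$ takes exponentially many queries, even if $r_2$ may rise to $100\,\omega$ (Theorem 2).

**Matrix games with a transaction fee.**

- As in [LSC], let $u_1=\langle \mathbf A\mathbf x,\mathbf y\rangle+\mathcal R$ and $u_2=\langle \mathbf B\mathbf x,\mathbf y\rangle-\mathcal R$, here on simplices. The payoffs are $L$-smooth, and $\mathcal R$ is $\mu$-strongly concave and $\nu$-strongly convex.
- The rates of [LSC] reach any accuracy, but require $\|\mathbf A+\mathbf B\|_2\le\sqrt{\mu\nu}$.
- Suppose only that the entries of $\mathbf A+\mathbf B$ lie in a known interval of length $\omega$. Ignoring the fee guarantees Nash gap $\omega$.
- **Our result:** Nash gap $\omega/2+\xi$ with $\widetilde{\mathcal O}(L/\sqrt{\mu\nu})$ queries. This follows from Theorem 3 with the saddle point solver of [LJJ20].

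**Networks.**

- Zero-sum polymatrix games are tractable for any number of players [CD11].
- **Our result:** for concave games with pairwise interactions, the threshold is again the range of the total payoff, whatever the number of players (Corollary 1).

## 4 Algorithm and Convergence Analysis

**Potential function.** For $\mathbf z,\widetilde{\mathbf z}\in Z$, define

$$\Lambda(\mathbf z,\widetilde{\mathbf z})=g(\mathbf z)-g(\widetilde{\mathbf z})-p_1(\mathbf x,\widetilde{\mathbf y})-p_2(\widetilde{\mathbf x},\mathbf y),\qquad \Delta(\mathbf z)=\max_{\widetilde{\mathbf z}\in Z}\Lambda(\mathbf z,\widetilde{\mathbf z}).$$

Both are convex in $\mathbf z$. For $\omega=0$, the function $\Delta$ is the potential of [LSC].

**Proposition 1.** *If $\widetilde{\mathbf z}$ differs from $\mathbf z$ only in the action of Player $i$, then*

$$u_i(\widetilde{\mathbf z})-u_i(\mathbf z)=\Lambda(\mathbf z,\widetilde{\mathbf z})+S(\widetilde{\mathbf z}).$$

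*In particular, $\max\{r_1(\mathbf z),r_2(\mathbf z)\}\le\Delta(\mathbf z)+\omega$.*

*Proof.* For $i=1$ we have $\widetilde{\mathbf y}=\mathbf y$, so $\Lambda(\mathbf z,\widetilde{\mathbf z})=g(\mathbf z)-g(\widetilde{\mathbf z})-p_1(\mathbf z)-p_2(\widetilde{\mathbf z})$. Add $p_1(\widetilde{\mathbf z})+p_2(\widetilde{\mathbf z})$. The case $i=2$ is symmetric. ∎

**Proposition 2.** *There is $\mathbf z^*\in Z$ with $\Delta(\mathbf z^*)\le0$.*

*Proof.* Take $\mathbf z^1,\dots,\mathbf z^N\in Z$ and set $C_{ij}=\Lambda(\mathbf z^i,\mathbf z^j)$. Then

$$C_{ij}+C_{ji}=-S(\mathbf x^i,\mathbf y^j)-S(\mathbf x^j,\mathbf y^i)\le0,$$

so $\pi^\top C\pi\le0$ for every probability vector $\pi$. By von Neumann's theorem,

$$\min_\pi\max_{\pi'}\pi^\top C\pi'=\max_{\pi'}\min_\pi\pi^\top C\pi'\le0.$$

For a minimizing $\pi$, convexity gives $\Lambda(\sum_i\pi_i\mathbf z^i,\mathbf z^j)\le0$ for all $j$. Thus the compact sets $\{\mathbf z\in Z:\Lambda(\mathbf z,\widetilde{\mathbf z})\le0\}$ have the finite intersection property. ∎

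**Technical insights.** Evaluating $\Delta$ is a nonconcave maximization, so we do not minimize it directly. Best responses are enough. By Proposition 1, a deviation $\widetilde{\mathbf z}$ that gains more than $\omega$ gives a convex function $\Lambda(\cdot,\widetilde{\mathbf z})$ that is positive at the current point and nonpositive at $\mathbf z^*$. We move against its gradient,

$$\nabla_1\Lambda(\mathbf z,\widetilde{\mathbf z})=\nabla g(\mathbf z)-\big(\nabla_{\mathbf x}p_1(\mathbf x,\widetilde{\mathbf y}),\ \nabla_{\mathbf y}p_2(\widetilde{\mathbf x},\mathbf y)\big).$$

The update is optimistic gradient descent [RS13] with a fixed hint. We write $\Pi$ for the projection onto $Z$.

---

**Algorithm 1** Best-Response Cuts

**Require:** $\mathbf w_0\in Z$, $\xi>0$.

1. Set $T=\lceil(6LD^2/\xi)^2\rceil$, $\alpha=1/(3L\sqrt T)$ and $\mathbf v_0=\nabla_1\Lambda(\mathbf w_0,\mathbf w_0)$.
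2. **For** $t=1,\dots,T$:
   - Set $\mathbf z_t=\Pi(\mathbf w_{t-1}-\alpha\mathbf v_0)$.
   - Find $(\xi/2)$-approximate best responses $\mathbf x_t'$ to $\mathbf y_t$ and $\mathbf y_t'$ to $\mathbf x_t$.
   - Let $\widetilde{\mathbf z}_t\in\{(\mathbf x_t',\mathbf y_t),(\mathbf x_t,\mathbf y_t')\}$ be the deviation with the larger gain for the deviator. Call this gain $\widehat r_t$.
   - Set $\mathbf v_t=\nabla_1\Lambda(\mathbf z_t,\widetilde{\mathbf z}_t)$ and $\mathbf w_t=\Pi(\mathbf w_{t-1}-\alpha\mathbf v_t)$.
3. **Return** the $\mathbf z_t$ with the least $\widehat r_t$.

---

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, Algorithm 1 returns an $(\omega+\xi)$-Nash equilibrium with $\mathcal O\big((1+LD^2/\xi)^{5/2}\big)$ queries. If the gradients of $g,p_1,p_2$ have norm at most $G$, such a point can also be found with $\mathcal O\big(d^2\log^2(2+GD/\xi)\big)$ queries.*

*Proof.* Propositions 1 and 2 and convexity give

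$$\widehat r_t-\omega\le\Lambda(\mathbf z_t,\widetilde{\mathbf z}_t)\le\langle\mathbf v_t,\mathbf z_t-\mathbf z^*\rangle.\tag{1}$$

The optimality conditions of the two projections, and Young's inequality, give

$$\begin{aligned}
2\alpha\langle\mathbf v_t,\mathbf w_t-\mathbf z^*\rangle&\le\|\mathbf w_{t-1}-\mathbf z^*\|^2-\|\mathbf w_t-\mathbf z^*\|^2-\|\mathbf w_t-\mathbf w_{t-1}\|^2,\\
2\alpha\langle\mathbf v_0,\mathbf z_t-\mathbf w_t\rangle&\le\|\mathbf w_t-\mathbf w_{t-1}\|^2-\|\mathbf z_t-\mathbf w_t\|^2,\\
2\alpha\langle\mathbf v_t-\mathbf v_0,\mathbf z_t-\mathbf w_t\rangle&\le\alpha^2\|\mathbf v_t-\mathbf v_0\|^2+\|\mathbf z_t-\mathbf w_t\|^2.
\end{aligned}$$

By smoothness, $\|\mathbf v_t-\mathbf v_0\|\le3LD$. Summing over $t$ and using (1),

$$\min_t\widehat r_t-\omega\le\frac{D^2}{2\alpha T}+\frac{9\alpha L^2D^2}{2}=\frac{3LD^2}{\sqrt T}\le\frac\xi2.$$

Both regrets at $\mathbf z_t$ are at most $\widehat r_t+\xi/2$, so the output has the stated accuracy. Each best response is a $2L$-smooth concave maximization. The accelerated gradient method solves it with $\mathcal O(1+\sqrt{LD^2/\xi})$ queries [Nes18].

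For the second bound, we use the center-of-gravity method [Nes18] in the affine hull of $Z$. Start from $Z_1=Z$. Let $\mathbf z_t$ be the centroid of $Z_t$, compute $\widehat r_t$ and $\mathbf v_t$ as before, and set

$$Z_{t+1}=\{\mathbf z\in Z_t:\langle\mathbf v_t,\mathbf z-\mathbf z_t\rangle\le0\}.$$

If $\mathbf v_t$ is orthogonal to the affine hull, then $\widehat r_t\le\omega$ by (1), and we stop. Otherwise the volume is multiplied by at most $1-1/e$.

Put $\lambda=\min\{1/2,\xi/(6GD)\}$. After $\mathcal O(d\log(1/\lambda))$ rounds, some point $\mathbf z\in\mathbf z^*+\lambda(Z-\mathbf z^*)$ has been removed, say in round $t$. Then

$$\widehat r_t-\omega\le\Lambda(\mathbf z_t,\widetilde{\mathbf z}_t)\le\Lambda(\mathbf z,\widetilde{\mathbf z}_t)\le3GD\lambda\le\xi/2.$$

The same method computes each best response with $\mathcal O(d\log(1/\lambda))$ queries. ∎

**Remark 1 (Extragradient).** Let $\mathcal F(\mathbf z)=\nabla_1\Lambda(\mathbf z,\mathbf z)$ be the game operator. Even without monotonicity, $T$ extragradient steps produce points with $\frac1T\sum_t\langle\mathcal F(\mathbf z_t),\mathbf z_t-\widetilde{\mathbf z}\rangle\le\mathcal O(LD^2/T)$ for all $\widetilde{\mathbf z}$ [Nem04]. Our assumptions give

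$$\langle\mathcal F(\mathbf z),\mathbf z-\widetilde{\mathbf z}\rangle\ge g(\mathbf z)-g(\widetilde{\mathbf z})+p_1(\widetilde{\mathbf x},\mathbf y)+p_2(\mathbf x,\widetilde{\mathbf y})-S(\mathbf z)\ge\Lambda(\mathbf z,\widetilde{\mathbf z})-\omega.$$

By Proposition 1, the average iterate has regrets at most $2\omega+\mathcal O(LD^2/T)$.

**Corollary 1 (Networks).** *Consider $N$ players with payoffs $u_i=-g+p_i$, where $p_i(\mathbf z)=\sum_{j\ne i}p_{ij}(\mathbf z_i,\mathbf z_j)$ is $L$-smooth and concave in $\mathbf z_i$. Let $g$ and the product strategy set satisfy Assumptions 1 and 2, and let $S=\sum_ip_i\in[0,\omega]$. Then an $(\omega+\xi)$-Nash equilibrium can be found with $\mathcal O\big(N^2(1+LD^2/\xi)^{5/2}\big)$ queries.*

*Proof.* Use $\Lambda(\mathbf z,\widetilde{\mathbf z})=g(\mathbf z)-g(\widetilde{\mathbf z})-\sum_ip_i(\mathbf z_i,\widetilde{\mathbf z}_{-i})$. Proposition 1 holds by the same calculation.

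For Proposition 2, draw $\mathbf z,\widetilde{\mathbf z}$ independently from a finitely supported $\pi$. Because interactions are pairwise, $\mathbb E\Lambda(\mathbf z,\widetilde{\mathbf z})$ equals the expectation of $-S$ under the product of the marginals of $\pi$. So again $\pi^\top C\pi\le0$.

The proof of Theorem 1 now applies with $3L$ replaced by $(1+\sqrt N)L$, and with $N$ best responses per round. ∎

## 5 Matching Lower Bound

By scaling, it suffices to treat $\omega=1$.

**Theorem 2 (Main lower bound).** *Fix $\eta\in(0,1)$ and $K\ge1$. There are constants $L,D,c>0$, depending only on $\eta$ and $K$, for which the following holds. For infinitely many $d$, every randomized algorithm needs $2^{cd}$ queries to solve either task below with probability $1/2$ on all games satisfying Assumptions 1–4 with $g=0$ and $\omega=1$.*

*(a) Find a point with $r_1\le1-\eta$ and $r_2\le K$. This holds even if $u_2$ is a known bilinear function and $u_1$ is linear in $\mathbf x$.*

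*(b) Find a point with $r_1+r_2\le2-\eta$.*

*Both tasks are PPAD-hard when payoffs and gradients are given by algorithms that evaluate them to any accuracy in polynomial time.*

Adding dummy players shows that Corollary 1 is sharp as well.

**Technical insights.** Player 1 chooses an attack, and Player 2 chooses a defense. The nonzero-sum term rewards an attack that the current defense misses almost completely, although some other defense would punish it heavily. If Player 1 forgoes the reward, her regret is nearly $1$. If she takes a noticeable part of it, the regret of Player 2 is large.

The rewarded attack must depend smoothly on the defense. Brouwer's theorem prevents it from always escaping the defense, so we make the exceptions hard to find.

### 5.1 Notation

Let $E$ be a Euclidean space of fixed dimension. For $\mathbf a,\mathbf b\in E^n$, this section uses

$$\langle\mathbf a,\mathbf b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle,\qquad\|\mathbf a\|_p=\Big(\frac1n\sum_i|a_i|^p\Big)^{1/p},\qquad\|\mathbf a\|_\infty=\max_i|a_i|.$$

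Dividing all coordinates by $\sqrt n$ turns $\|\cdot\|_2$ into the usual Euclidean norm.

Call a family of $C^2$ maps $F:E^n\to(E')^n$ *tame* if, on every $\|\cdot\|_\infty$-ball of fixed radius around $\mathbf 0$,

$$\|F\|_\infty\le C,\qquad\|F'\mathbf h\|_p\le C\|\mathbf h\|_p\ \ (p=1,2),\qquad\|F''[\mathbf h,\mathbf h']\|_1\le C\|\mathbf h\|_2\|\mathbf h'\|_2.$$

Here $C$ must be independent of $n$ and of the member of the family. The following maps are tame:

- bounded constant maps;
- applying one fixed $C^2$ function to every $a_i$;
- replacing every $a_i$ by the mean of $a_1,\dots,a_n$.

Tameness is preserved by pairing. It is preserved by composition because $(F\circ G)''=F''[G',G']+F'G''$.

We reduce from END-OF-LINE. An instance is a loopless directed graph on $\{0,1\}^k$ with in- and out-degrees at most one, in which the vertex $0$ has an outgoing edge and no incoming edge. A query returns the neighbors of a vertex. A solution is any other vertex of degree one. The circuit version is PPAD-complete by definition of the class [Pap94].

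The randomized query complexity is $2^{\Omega(k)}$. To see this, take a path from $0$ through $N=\lfloor2^{k/3}\rfloor$ distinct random vertices, and leave the rest isolated. Count the output as a query. With fewer than $N$ queries, an algorithm succeeds only by guessing a path vertex that has not yet been revealed. This has probability at most $N^2/(2^k-2N)=o(1)$.

### 5.2 A smooth fixed-point problem

**Lemma 1.** *There is an absolute constant $\zeta\in(0,1)$ with the following property. Every END-OF-LINE instance defines a tame map $\mathcal T:\mathbb R^n\to[-1,1]^n$, with $n=\Theta(k)$, such that $\mathcal O(1)$ graph queries and polynomial time suffice to:*

*(i) obtain a formula for $\mathcal T$ near any given point;*

*(ii) find a solution from any $\mathbf w$ with $\|\mathcal T(\mathbf w)-\mathbf w\|_2<\zeta$.*

*Proof.* **The curve.** Take a code $\mathsf E:\{0,1\}^k\to\{\pm1\}^{n/4}$ with $n=\Theta(k)$ and relative distance at least an absolute constant $\theta\in(0,1)$. We require polynomial-time encoding, and polynomial-time decoding from a $\theta/4$ fraction of errors. Such codes exist [Spi96]. Fix a rational $0<\zeta\le\sqrt\theta/200$.

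Replace each non-isolated vertex $v$ by four nodes $(v,1)\to\dots\to(v,4)$. Replace each edge $v\to v'$ by $(v,4)\to(v',1)$. Add a node $O$ with an edge to $(0,1)$. Every cycle now has at least eight nodes.

Place $O$ at $\mathbf 0\in\mathbb R^n$. Place $(v,j)$ at the vector that equals $\mathsf E(v)$ on the $j$th quarter of the coordinates and zero elsewhere. Let $\mathcal C$ be the union of the segments that join adjacent nodes. We claim:

> $(*)$ If $\mathbf c\in\mathcal C$ has weight at least $1/2$ on an endpoint $P$ of its segment, then every segment not incident to $P$ is at distance at least $20\zeta$ from $\mathbf c$.

Suppose $P=(v,j)$. On quarter $j$, a point of a non-incident segment is a nonnegative multiple of another codeword. It therefore differs from $\mathbf c$ by at least $1/2$ on at least $\theta n/4$ coordinates, which gives distance at least $\sqrt\theta/4$.

Suppose $P=O$. Then $\|\mathbf c\|_2\le1/4$, while points of non-incident segments have norm at least $1/\sqrt8>1/4+1/10$. This proves $(*)$.

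**The map.** Let $\chi$ be the $C^2$ function equal to $6t^5-15t^4+10t^3$ on $[0,1]$, to $0$ for $t\le0$, and to $1$ for $t\ge1$. Number the nodes $P_l$ of each component consecutively, and parametrize the component by

$$\gamma(l+t)=(1-\chi(t))P_l+\chi(t)P_{l+1},\qquad t\in[0,1].$$

Extend $\gamma$ periodically on cycles, and by constants beyond the ends of paths. Then $\gamma$ is $C^2$.

Choose a fixed number of equally spaced parameters on each segment, so that the resulting set $\mathcal N$ is a $\zeta$-net of $\mathcal C$. For $\mathbf c'\in\mathcal N$, put

$$\psi_j(\mathbf w,\mathbf c')=\chi\left(\frac{(j+1)^2\zeta^2-\|\mathbf w-\mathbf c'\|_2^2}{(2j+1)\zeta^2}\right),\qquad W_j(\mathbf w)=\chi\Big(\sum_{\mathbf c'\in\mathcal N}\psi_j(\mathbf w,\mathbf c')\Big).$$

Write $\operatorname{dist}(\mathbf w)$ for the distance to $\mathcal C$. If $\operatorname{dist}(\mathbf w)\le(j-1)\zeta$, the sum is at least $1$ and $W_j=1$. If $\operatorname{dist}(\mathbf w)\ge(j+1)\zeta$, then $W_j=0$.

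Suppose $\operatorname{dist}(\mathbf w)<6\zeta$. Let $\mathbf c$ be a nearest point of $\mathcal C$, and let $P_l$ be a node with weight at least $1/2$ in $\mathbf c$. Every net point with $\psi_7>0$ is within $14\zeta$ of $\mathbf c$. By $(*)$, its parameter can be taken in $[l-1,l+1]$.

Let $s(\mathbf w)\in[l-1,l+1]$ be the $\psi_7$-weighted mean of these parameters. Its denominator is at least $1$. Up to the period of a cycle, it does not depend on the choices of $\mathbf c$ and $P_l$. Define

$$\mathcal T(\mathbf w)=W_4(\mathbf w)\,\gamma\big(s(\mathbf w)+4W_2(\mathbf w)-2\big).$$

This vanishes when $\operatorname{dist}(\mathbf w)\ge5\zeta$, so extending it by zero gives a $C^2$ map.

Locally, $\mathcal T$ is a combination of at most seven nodes. The coefficients are functions of boundedly many quantities $\|\mathbf w-\mathbf c'\|_2^2$. These functions come from a fixed finite list and have bounded first and second derivatives. Hence $\mathcal T$ is tame.

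**Proof of (i).** Suppose $\operatorname{dist}(\mathbf w)<6\zeta$ and $P_l=(v,j)$. The signs of $\mathbf w$ on quarter $j$ disagree with $\mathsf E(v)$ on a fraction at most $16(6\zeta)^2<\theta/4$.

So decode the four quarters, and explore a bounded neighborhood of the resulting vertices and of the vertex $0$. If $\operatorname{dist}(\mathbf w)<6\zeta$, this finds every node in the formula. If it finds no segment at distance less than $6\zeta$, then $\mathcal T=\mathbf 0$ near $\mathbf w$.

**Proof of (ii).** Let $\|\mathcal T(\mathbf w)-\mathbf w\|_2<\zeta$. Then $\operatorname{dist}(\mathbf w)<5\zeta$, since otherwise $\mathcal T(\mathbf w)=\mathbf 0\in\mathcal C$. We claim that some end of a path, other than $O$, lies within three steps of $P_l$. Such an end is a solution. Suppose there is none.

*Case 1: $\mathcal T(\mathbf w)\in\mathcal C$.* Then $\operatorname{dist}(\mathbf w)<\zeta$, so $W_2=W_4=1$ and $\mathcal T(\mathbf w)\in\gamma([l+1,l+3])$. By $(*)$, this point is at least $20\zeta$ from $\mathbf c$. It is also within $2\zeta$ of $\mathbf c$, a contradiction.

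*Case 2: $\mathcal T(\mathbf w)\notin\mathcal C$.* Then $W_4<1$, so $\operatorname{dist}(\mathbf w)>3\zeta$ and $W_2=0$. Thus $\mathcal T(\mathbf w)$ is a multiple of a point of $\gamma([l-3,l-1])$. We have $P_l\ne O$, since otherwise $\mathcal T(\mathbf w)=\mathbf 0$. Write $P_l=(v,j)$. The nodes within three steps before $P_l$ vanish on quarter $j$. Therefore $\|\mathcal T(\mathbf w)-\mathbf c\|_2\ge1/4>6\zeta$, again a contradiction. ∎

### 5.3 Amplifying the gap

Let $\mathbb S^m_+$ be the cone of positive semidefinite $m\times m$ matrices, with the trace inner product. Define the sets of attacks and defenses by

$$\mathcal A=\{\mathbf a\in(\mathbb S_+^m)^n:\operatorname{tr}a_i\le1\ \forall i\},$$

$$\mathcal B=\Big\{\mathbf b\in(\mathbb S_+^m)^n:\operatorname{tr}b_i\le M\ \forall i,\quad\frac1n\sum_i\operatorname{tr}b_i\le1\Big\}.$$

Both are convex and compact, and $0\le\langle\mathbf a,\mathbf b\rangle\le1$ on $\mathcal A\times\mathcal B$. Also $\|\mathbf a\|_\infty\le1$ and $\|\mathbf b\|_2^2\le M$.

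**Lemma 2.** *For every rational $\tau\in(0,1)$, there are constants $m,M$ and a tame map $\Phi$ with $\Phi(\mathcal B)\subseteq\mathcal B$, computed in polynomial time from $m$ evaluations of $\mathcal T$. For every $\mathbf b\in\mathcal B$, at least one of the following holds:*

*(i) one of the $m$ evaluation points $\mathbf w$ satisfies $\|\mathcal T(\mathbf w)-\mathbf w\|_2<\zeta$;*

*(ii) some $\mathbf a\in\mathcal A$ satisfies $\langle\mathbf a,\Phi(\mathbf b)\rangle\ge1-2\tau$ and $\langle\mathbf a,\mathbf b\rangle\le2\tau$.*

*Proof.* **Construction.** Choose, in this order,

$$m=\left\lceil\frac8{\tau\zeta^2}\right\rceil,\qquad\kappa=\frac\zeta8,\qquad\sigma=\frac{\zeta\kappa^m}4,\qquad M=\frac1{\tau\sigma^2}.$$

Take a polynomial $q$ with rational coefficients such that

$$\max\{0,1-2t/\tau\}\le q(t)\le1\ \text{ on }[0,M],\qquad q(t)\le\tau/M\ \text{ on }[\tau,M].$$

A Bernstein polynomial of $\max\{0,1-2t/\tau\}$ on $[0,M]$ of large enough degree works. It lies above this convex function by Jensen's inequality, is at most $1$, and converges uniformly.

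Set $Q_i=q(b_i)$. Then $0\preceq Q_i\preceq I$ and $I-Q_i\preceq2b_i/\tau$. The matrix $Q_i$ nearly annihilates the directions that $b_i$ defends.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Start from $\boldsymbol\rho^0=\mathbf 0\in(\mathbb R^m)^n$. For $j=1,\dots,m$, define $\mathbf w^j\in\mathbb R^n$ and $\boldsymbol\rho^j$ by

$$w_i^j=\kappa^{-j}\,e_j^\top\rho_i^{j-1},\qquad\rho_i^j=\rho_i^{j-1}-\kappa^j\,\mathcal T(\mathbf w^j)_i\,Q_ie_j.\tag{2}$$

Put $\boldsymbol\rho=\boldsymbol\rho^m$ and

$$\Phi(\mathbf b)_i=\frac{\rho_i\rho_i^\top}{\|\boldsymbol\rho\|_2^2+1/M}.$$

By (2), $\rho_i=Q_if_i$ for a vector $f_i$ with $|f_i|\le\sum_j\kappa^j\le1$. Hence $|\rho_i|\le1$ and $\Phi(\mathbf b)\in\mathcal B$. The map $\Phi$ is a composition of boundedly many tame maps, so it is tame.

Assume from now on that (i) fails.

**Step 1: $\boldsymbol\rho$ is not small.** We have

$$\sum_{j=1}^m\frac1n\sum_i\big(1-(Q_i)_{jj}\big)=\frac1n\sum_i\operatorname{tr}(I-Q_i)\le\frac2\tau.$$

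Each $1-(Q_i)_{jj}$ lies in $[0,1]$. Hence some index $j$ satisfies

$$\frac1n\sum_i\big(1-(Q_i)_{jj}\big)^2\le\frac2{\tau m}\le\frac{\zeta^2}4.$$

For this $j$, equation (2) gives

$$\kappa^{-j}e_j^\top\rho_i^j=\big(w_i^j-\mathcal T(\mathbf w^j)_i\big)+\mathcal T(\mathbf w^j)_i\big(1-(Q_i)_{jj}\big).$$

View both terms as vectors indexed by $i$. The first has norm at least $\zeta$, because (i) fails. The second has norm at most $\zeta/2$. Thus $\|\boldsymbol\rho^j\|_2\ge\zeta\kappa^j/2$.

The later steps move this vector by at most $\sum_{l>j}\kappa^l\le2\kappa^{j+1}=\zeta\kappa^j/4$. Therefore $\|\boldsymbol\rho\|_2\ge\sigma$.

**Step 2: the attack.** Let $a_i=\rho_i\rho_i^\top/|\rho_i|^2$ if $|\rho_i|^2\ge1/M$, and $a_i=0$ otherwise. Since $1/M=\tau\sigma^2$, Step 1 gives

$$\langle\mathbf a,\Phi(\mathbf b)\rangle\ge\frac{\|\boldsymbol\rho\|_2^2-1/M}{\|\boldsymbol\rho\|_2^2+1/M}\ge\frac{1-\tau}{1+\tau}\ge1-2\tau.$$

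Now split the spectrum of $b_i$ at $\tau$. Using $\rho_i=q(b_i)f_i$,

$$\rho_i^\top b_i\rho_i\le\tau|\rho_i|^2+M(\tau/M)^2.$$

Whenever $a_i\ne0$, this yields $\langle a_i,b_i\rangle\le\tau+\tau^2\le2\tau$. So (ii) holds. ∎

### 5.4 Proof of Theorem 2

We may take $\eta$ and $K$ rational. Call $\mathbf b\in\mathcal B$ *revealing* if alternative (i) of Lemma 2 holds. By Lemma 1, a revealing point yields an END-OF-LINE solution with $\mathcal O(m)$ graph queries and in polynomial time.

**Part (a).** Set $R=3K/\eta$ and $\tau=\eta/(4(1+R))$. Let $X=\mathcal A$, $Y=\mathcal B$ and

$$u_1=\langle\mathbf x,\Phi(\mathbf y)\rangle-R\langle\mathbf x,\mathbf y\rangle,\qquad u_2=R\langle\mathbf x,\mathbf y\rangle.$$

Each payoff is linear in its owner's action, and $S=\langle\mathbf x,\Phi(\mathbf y)\rangle\in[0,1]$. The diameter is bounded independently of $n$. So is the Hessian of $S$, since tameness and $\|\mathbf x\|_\infty\le1$ give

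$$|\langle\mathbf h,\Phi'\mathbf h'\rangle|\le C\|\mathbf h\|_2\|\mathbf h'\|_2,\qquad|\langle\mathbf x,\Phi''[\mathbf h,\mathbf h']\rangle|\le C\|\mathbf h\|_2\|\mathbf h'\|_2.$$

Suppose that $r_1(\mathbf z)\le1-\eta$ and that $\mathbf y$ is not revealing. The attack from Lemma 2 shows that

$$\max_{\mathbf x'}u_1(\mathbf x',\mathbf y)\ge1-2\tau(1+R)=1-\eta/2.$$

Hence $S(\mathbf z)\ge u_1(\mathbf z)\ge\eta/2$.

Player 2 can deviate to $\Phi(\mathbf y)\in Y$ and receive $RS(\mathbf z)$. Since $u_2=S-u_1$,

$$r_2(\mathbf z)\ge(R-1)S(\mathbf z)+u_1(\mathbf z)\ge R\eta/2>K.$$

So every valid output has a revealing $\mathbf y$.

**Part (b).** We play two copies of the game with the roles reversed. The first reward is damped whenever the second can be collected. Take $\tau=\eta/15$, and for $\mathbf a\in\mathcal A$ define

$$\phi(\mathbf a)=\max_{\mathbf b\in\mathcal B}\langle\mathbf a,\mathbf b\rangle,\qquad\widetilde\phi(\mathbf a)=\max_{\mathbf b\in\mathcal B}\Big\{\langle\mathbf a,\mathbf b\rangle-\frac\tau M\|\mathbf b\|_2^2\Big\}.$$

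Then $\max\{0,\phi-\tau\}\le\widetilde\phi\le\phi\le1$. The gradient of $\widetilde\phi$ is the projection of $M\mathbf a/(2\tau)$ onto $\mathcal B$. It is therefore bounded, Lipschitz, and computable to any accuracy in polynomial time.

Player 1 chooses $(\mathbf a,\mathbf b')\in\mathcal A\times\mathcal B$, and Player 2 chooses $(\mathbf a',\mathbf b)\in\mathcal A\times\mathcal B$. The payoffs are

$$\begin{aligned}
u_1&=\big(1-\widetilde\phi(\mathbf a')\big)\langle\mathbf a,\Phi(\mathbf b)\rangle-2\langle\mathbf a,\mathbf b\rangle+2\langle\mathbf a',\mathbf b'\rangle,\\
u_2&=\langle\mathbf a',\Phi(\mathbf b')\rangle+2\langle\mathbf a,\mathbf b\rangle-2\langle\mathbf a',\mathbf b'\rangle.
\end{aligned}$$

Again each payoff is linear in its owner's action and has constant smoothness. Moreover,

$$0\le S\le1-\widetilde\phi(\mathbf a')+\phi(\mathbf a')\le1+\tau,\qquad S\le\phi(\mathbf a)+\phi(\mathbf a').$$

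If neither $\mathbf b$ nor $\mathbf b'$ is revealing, Lemma 2 bounds the best-response values from below:

$$\max_{\mathbf a,\mathbf b'}u_1\ge1-6\tau-\phi(\mathbf a')+2\phi(\mathbf a'),\qquad\max_{\mathbf a',\mathbf b}u_2\ge1-6\tau+2\phi(\mathbf a).$$

Adding these and subtracting $S$ gives $r_1+r_2\ge2-12\tau$. Now divide both payoffs by $1+\tau$, so that $S\in[0,1]$. The Nash gap is then at least $2-14\tau>2-\eta$. So every valid output contains a revealing point.

**Conclusion.** In both parts, $d=\Theta(nm^2)$, which is $\Theta(k)$ for fixed $\eta$ and $K$. By Lemma 1, each query to the game can be answered with $\mathcal O(m)$ graph queries and in polynomial time. Both the query lower bound and the PPAD-hardness of END-OF-LINE therefore transfer. ∎

**Remark 2.** Strong concavity alone does not remove the barrier. Add $\frac\mu2(\|\mathbf y\|_2^2-\|\mathbf x\|_2^2)$ to $u_1$ and subtract it from $u_2$. This preserves $S$ and changes each regret by at most $\mu D^2$. Taking $\mu$ small, both tasks stay hard for payoffs that are strongly concave in their owner's action, with $L/\mu$ independent of $d$.

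## 6 Concave-Convex Payoffs

In the hard games, a payoff depends nonconvexly on the opponent's action. Regularized matrix games have no such dependence, and they can be solved more accurately.

We interpolate between the two zero-sum games defined by the players' own payoffs. These two games were used for bimatrix games in [CDF+19], and their midpoint in [BBM10].

**Theorem 3.** *Let $u_1$ and $-u_2$ be continuous, concave in $\mathbf x$ and convex in $\mathbf y$ on a compact convex $X\times Y$. Suppose $S=u_1+u_2\in[0,\omega]$ with $\omega$ known, and let $0<\xi\le\omega$. A point with $r_1+r_2\le\omega/2+\xi$ can be found by solving $\mathcal O(1+\log(\omega/\xi))$ zero-sum games*

$$H_\lambda=\lambda u_1-(1-\lambda)u_2,\qquad\lambda\in[0,1],$$

*each to duality gap $e=\xi^2/(16\omega)$.*

*Proof.* Let $(\mathbf x_\lambda,\mathbf y_\lambda)$ be the computed solution of $H_\lambda$, and put $v_\lambda=H_\lambda(\mathbf x_\lambda,\mathbf y_\lambda)$. Then

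$$H_\lambda(\cdot,\mathbf y_\lambda)\le v_\lambda+e,\qquad H_\lambda(\mathbf x_\lambda,\cdot)\ge v_\lambda-e.$$

For any $a,b\in[0,1]$, we have $u_1=H_b+(1-b)S$ and $u_2=-H_a+aS$. Hence

$$(r_1+r_2)(\mathbf x_a,\mathbf y_b)\le v_b-v_a+(1+a-b)\omega+2e-S(\mathbf x_a,\mathbf y_b).\tag{3}$$

If $v_1-v_0\le\omega/2$, then by (3) the point $(\mathbf x_0,\mathbf y_1)$ is accurate enough.

Otherwise, bisect $[0,1]$, always keeping an interval $[b,a]$ with $v_a-v_b\ge(a-b)\omega/2$. Stop when its length $\ell$ lies in $(\xi/(2\omega),\xi/\omega]$. Then

$$\ell\,S(\mathbf x_a,\mathbf y_b)=H_a(\mathbf x_a,\mathbf y_b)-H_b(\mathbf x_a,\mathbf y_b)\ge\ell\omega/2-2e.$$

Substituting into (3), the Nash gap of $(\mathbf x_a,\mathbf y_b)$ is at most

$$\frac\omega2+\frac{\ell\omega}2+\frac{4e}\ell\le\frac\omega2+\xi.\qquad∎$$

## 7 Limitations

The thresholds $\omega$ and $2\omega$ are exact for the class of Section 1. Theorem 2 does not determine the thresholds for finite matrix games, or for games in which $u_2-u_1$ is exactly convex-concave. We do not claim that the constant $1/2$ in Theorem 3 or the exponent $5/2$ in Theorem 1 is optimal. In particular, it is open whether the zero-sum rate $\mathcal O(LD^2/\xi)$ extends to accuracies between $\omega$ and $2\omega$. The constants in Theorem 2 are independent of the dimension, but deteriorate very quickly as $\eta\to0$.
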